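# The trajectories of parallel splitting algorithms for the resolvent of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Combettes proposed a Dykstra-like algorithm and a Douglas-Rachford algorithm for the resolvent of a weighted sum of maximal monotone operators, and proved that they converge strongly. We determine which sequences their error-free versions generate when the Hilbert space may be enlarged. Under his range condition, and with a constant Douglas-Rachford relaxation in $]0,2[$, both generate exactly the sequences $x_n\to x$ such that $\sum(\|x_n-x\|^2+n\|x_{n+1}-x_n\|^2)<+\infty$. For convex functions whose domains merely intersect, the Dykstra-like trajectories are exactly the sequences of finite quadratic variation such that $\sum n\|x_{n+1}-x_n\|^2<+\infty$, and one extra dimension suffices to realize them. The same sequences are the orthogonal projections of the trajectories of the parallel Dykstra method for intersecting convex sets. For convex functions satisfying the range condition, we obtain two further exact descriptions of the Dykstra-like trajectories, one in general Hilbert spaces and a strictly narrower one in finite dimension.

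**Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 65K05, 90C25.

**Keywords:** Douglas-Rachford algorithm, Dykstra's algorithm, inverse theorem, maximal monotone operator, proximity operator, quadratic variation

## 1 Introduction and notation

Let $A_1,\dots,A_m$ be maximal monotone operators on a real Hilbert space $\mathcal H$, let $\omega_1,\dots,\omega_m$ be positive weights with sum $1$, and put $A=\sum_i\omega_iA_i$. In [4], Combettes gave two methods for computing $J_Ar=(\mathrm{Id}+A)^{-1}r$ from the resolvents of the summands. We consider them without error terms and number the iterates from $1$. The Dykstra-like method starts at $z_{i,0}=r$ and iterates

$$
(\forall n\ge1)\quad\left\lfloor\begin{array}{l}
y_{i,n}=J_{A_i}z_{i,n-1}\\
x_n=\sum_i\omega_iy_{i,n}\\
z_{i,n}=z_{i,n-1}+x_n-y_{i,n}.
\end{array}\right.\tag{1}
$$

The Douglas-Rachford method starts anywhere. With parameters $\gamma>0$ and $\lambda\in\,]0,2[$, it iterates

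$$
(\forall n\ge1)\quad\left\lfloor\begin{array}{l}
y_{i,n}=J_{\frac{\gamma}{\gamma+1}A_i}\big((z_{i,n-1}+\gamma r)/(\gamma+1)\big)\\
x_n=\sum_i\omega_iy_{i,n},\quad p_n=\sum_i\omega_iz_{i,n-1}\\
z_{i,n}=z_{i,n-1}+\lambda(2x_n-p_n-y_{i,n}).
\end{array}\right.\tag{2}
$$

We call $X=(x_n)_{n\ge1}$ the *trajectory at* $r$. By [4, Theorems 2.8 and 3.3], both trajectories converge strongly to $J_Ar$ under the *range condition* $r\in\operatorname{ran}(\mathrm{Id}+A)$.

Now let $A_i=\partial f_i$, where $f_i$ belongs to the class $\Gamma_0(\mathcal H)$ of proper lower semicontinuous convex functions, and put $f=\sum_i\omega_if_i$. By [4, Theorem 4.2], which builds on [1], the trajectory of (1) converges strongly to $\operatorname{prox}_fr$ under the weaker *domain condition* $\bigcap_i\operatorname{dom}f_i\ne\varnothing$.

Our purpose is to find out how much more than convergence these hypotheses imply about $X$. For a convergent sequence $X$ with limit $x_\infty$, set $\Delta_n=\|x_{n+1}-x_n\|$, define its quadratic variation by

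$$V(X)=\sup_{n_0<\dots<n_q}\ \sum_{j<q}\|x_{n_{j+1}}-x_{n_j}\|^2,$$

and set

$$
\begin{aligned}
M(X)&=\sum_{n\ge1}\big(\|x_n-x_\infty\|^2+n\Delta_n^2\big),& Q(X)&=V(X)+\sum_{n\ge1}n\Delta_n^2,\\
S(X)&=\sum_{n\ge1}n^2\Delta_n^2,& F(X)&=\sum_{n\ge1}\Big(\sum_{l\ge n}\Delta_l^2\Big)^{1/2}.
\end{aligned}
$$

In each row of the following table, every trajectory satisfies the criterion, whatever $m$ and the weights. Conversely, if a sequence $X$ in $\mathcal H$ satisfies it, then $((x_n,0))_{n\ge1}$ is, term by term, the trajectory of a two-operator problem of the stated type in $\mathcal H\oplus\mathcal G$.

| Algorithm | Data | Criterion | $\mathcal G$ |
|---|---|---|---|
| (1) or (2) | maximal monotone operators, range condition | $M(X)<+\infty$ | $\ell^2$ |
| (1) | convex functions, domain condition | $Q(X)<+\infty$ | $\mathbb R$ |
| (1) | convex functions, range condition | $S(X)<+\infty$ | $\ell^2$ |
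| (1) | as in the preceding row, $\dim\mathcal H<+\infty$ | $F(X)<+\infty$ | $\mathbb R$ |

Thus, any property of the distances $\|x_n-x_k\|$ that holds in all Hilbert spaces under the hypotheses of [4, Theorem 3.3] follows from $M(X)<+\infty$. The same is true of [4, Theorem 4.2] and $Q(X)<+\infty$.

Earlier work on related methods provides rates and worst-case examples [3, 6, 7, 10], arbitrarily slow convergence [2], and metastability bounds [12]. Our necessity proofs are short energy estimates, similar in kind to those of [6, 7]. The main contribution lies in the converses, which realize every admissible sequence and for which we know of no precedent for these algorithms. Inverse theorems in a similar spirit are known for the residual norms of GMRES [9] and, up to reparametrization, for convex gradient flows [8]. We borrow from performance estimation [13, 14] the idea of defining operators by interpolating prescribed iterates.

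Section 2 treats monotone operators, Section 3 convex functions, and Section 4 convex sets.

Throughout, $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$, and $K$ denotes an absolute constant which may change from line to line. A *dual orbit* is a sequence $(u_n)_{n\ge0}$ in a Hilbert space with $u_0=0$. We always write $v_n=u_n-u_{n-1}$ and $v_\infty=0$.

Under the range condition, a *multiplier* is a family $(a_i)_{1\le i\le m}$ such that $\sum_i\omega_ia_i=0$ and $r-J_Ar+a_i\in A_i(J_Ar)$ for every $i$. We denote by $R$ the infimum of $(\sum_i\omega_i\|a_i\|^2)^{1/2}$ over all multipliers.

Finally, if $M(X)<+\infty$, telescoping and the Cauchy-Schwarz inequality give

$$
\|x_n-x_\infty\|^2\le2\Big(\sum_{l\ge n}\|x_l-x_\infty\|^2\Big)^{1/2}\Big(\sum_{l\ge n}\Delta_l^2\Big)^{1/2}.\tag{3}
$$

## 2 Trajectories for maximal monotone operators

### 2.1 Construction of a dual orbit

Slow rotations underlie the lower bounds of [6, 10]. We replace the circle by a helix on the unit sphere of $L^2(\mathbb R)$, one of the screw lines of [11], and vary both speed and radius. The loss of speed will give the required inequality for nearby points of the orbit, and the loss of radius will give it for distant ones.

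**Proposition 2.1** *Let $\kappa\ge0$ and let $W=(w_n)_{n\ge1}$ be a convergent sequence in a Hilbert space with $M(W)<+\infty$. Then there exist a dual orbit in $\ell^2$ and a point $u_\infty\in\ell^2$ such that*

$$
(\forall n,k\in\overline{\mathbb N})\quad\langle u_n-u_k\mid v_k-v_n\rangle\ge\kappa\|v_n-v_k\|^2+\|w_n-w_k\|^2,\tag{4}
$$

*and $\|u_\infty\|^2\le K_\kappa M(W)$, where $K_\kappa$ depends only on $\kappa$.*

*Proof.* Set $\varepsilon=1/(120(2\kappa+1))$ and $\eta=\varepsilon^2$. The case $M(W)=0$ is trivial. By translation and scaling, we may assume that $w_\infty=0$ and $\sqrt{M(W)}=\varepsilon\eta/3$. With $\Delta_l=\|w_{l+1}-w_l\|$, define

$$
\sigma_n=\Big(\sum_{l\ge1}(1-\varepsilon)^{2\max\{n-l,0\}}\Delta_l^2\Big)^{1/2},\qquad b_n=\frac{\sigma_n^2+\|w_n\|^2}{\varepsilon}.
$$

Then

$$
(1-\varepsilon)\sigma_n\le\sigma_{n+1}\le\sigma_n,\qquad\sigma_n^2-\sigma_{n+1}^2\ge\varepsilon\Delta_n^2,\qquad\sum_n\sigma_n^2\le\frac1\varepsilon\sum_ll\Delta_l^2.\tag{5}
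$$

We have $\sigma_n\le\sqrt{M(W)}$ and, by (3), $\|w_n\|^2\le2\sqrt{M(W)}\,\sigma_n$. Hence

$$
b_n\le\eta\sigma_n\quad\text{and}\quad\sum_nb_n\le\eta^2.\tag{6}
$$

Define $e(t)\in L^2(\mathbb R)\cong\ell^2$ by $e(t)(s)=(2/\pi)^{1/4}\exp(-(s-t)^2)$. Then $\|e\|=\|e'\|=1$, $\|e''\|=\sqrt3$, and $\langle e(s)\mid e(t)\rangle=1-h(t-s)$, where $h(t)=1-\exp(-t^2/2)$. Set provisionally

$$
\tau_n=\sum_{1\le l\le n}\sigma_l,\qquad\rho_n=1+\sum_{l>n}b_l,\qquad u_n=\rho_ne(\tau_n)\quad(n\ge0),
$$

together with $u_\infty=0$ and $b_\infty=\sigma_\infty=0$. The condition $u_0=0$ will be restored at the end. We have

$$
v_n=\rho_n\int_0^{\sigma_n}e'(\tau_{n-1}+s)\,ds-b_ne(\tau_{n-1}),\qquad\|v_n\|\le2\sigma_n.\tag{7}
$$

Fix $n<k$ in $\overline{\mathbb N}$, and put $B=b_n+b_k$ and $\Gamma=2\langle u_n-u_k\mid v_k-v_n\rangle+\|v_n-v_k\|^2$. We claim that

$$
\|v_n-v_k\|^2\le60\varepsilon\Gamma\quad\text{and}\quad\|w_n-w_k\|^2\le8\Gamma/\varepsilon.\tag{8}
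$$

For finite $k$, set $t=\tau_{k-1}-\tau_{n-1}$ and $\delta=\sigma_n-\sigma_k$. Then $\tau_k-\tau_n=t-\delta$ and, by (5), $0\le\delta\le\varepsilon t$. Moreover,

$$
\Gamma=\|u_{n-1}-u_{k-1}\|^2-\|u_n-u_k\|^2,\qquad\|u_n-u_k\|^2=(\rho_n-\rho_k)^2+2\rho_n\rho_kh(\tau_k-\tau_n).
$$

By (6), both $\rho_{n-1}-\rho_{k-1}$ and $\rho_n-\rho_k$ lie in $[0,\eta\min\{t,1\}]$. Their difference is $b_n-b_k$. Since $\rho_{n-1}\rho_{k-1}-\rho_n\rho_k\ge B$, we obtain

$$
\Gamma\ge2Bh(t)+2\big(h(t)-h(t-\delta)\big)-2\eta\min\{t,1\}\,|b_n-b_k|.\tag{9}
$$

*Case 1: $k=\infty$ or $t\ge1$.* If $k=\infty$, then $\Gamma=\rho_{n-1}^2-\rho_n^2\ge2B$. Otherwise $h(t)\ge3/8$, and (9) gives $\Gamma\ge B/2$. On the other hand, $\|v_n-v_k\|^2\le8\varepsilon B$ by (7), and $\|w_n-w_k\|^2\le2\varepsilon B$. This proves (8).

*Case 2: $k<\infty$ and $t<1$.* By (5) and Cauchy-Schwarz,

$$
\|w_n-w_k\|^2\le\frac2\varepsilon\Big(\sum_{l=n}^{k-1}\sqrt{\sigma_l(\sigma_l-\sigma_{l+1})}\Big)^2\le\frac{2\delta t}\varepsilon.\tag{10}
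$$

Since $\varepsilon b_l$ is the squared norm of the pair $(\sigma_l,w_l)$,

$$
|b_n-b_k|^2\le\frac{2B}\varepsilon\big(\delta^2+\|w_n-w_k\|^2\big)\le\frac{6B\delta t}{\varepsilon^2}.\tag{11}
$$

Consequently, $2\eta t|b_n-b_k|\le\sqrt6\,\varepsilon(Bt^2+\delta t)$. Also, $h(t)\ge3t^2/8$, and $h'\ge t/4$ on $[t/2,t]$. Thus (9) yields

$$
\Gamma\ge(Bt^2+\delta t)/4.\tag{12}
$$

Next, (6) and (7) give

$$
\begin{aligned}
\|v_n-v_k\|&\le\rho_n\delta+(\rho_n-\rho_k)\sigma_k+\sqrt3\rho_k\sigma_kt+b_kt+|b_n-b_k|\\
&\le2\delta+2\sigma_kt+|b_n-b_k|.
\end{aligned}
$$

Here $\delta^2\le\varepsilon\delta t$ and $\sigma_k^2\le\varepsilon B$, while (11) and $B\le\varepsilon^4$ give $|b_n-b_k|^2\le\varepsilon\delta t$. Therefore $\|v_n-v_k\|^2\le15\varepsilon(Bt^2+\delta t)$. Together with (10) and (12), this proves (8).

By (8) and the choice of $\varepsilon$,

$$
\langle u_n-u_k\mid v_k-v_n\rangle-\kappa\|v_n-v_k\|^2=\frac{\Gamma-(2\kappa+1)\|v_n-v_k\|^2}2\ge\frac\Gamma4\ge\frac\varepsilon{32}\|w_n-w_k\|^2.
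$$

Replace each $u_n$, including $u_\infty$, by $\sqrt{32/\varepsilon}\,(u_n-u_0)$. Then (4) holds and $\|u_\infty\|^2\le128/\varepsilon$, which is the required bound under our normalization. □

### 2.2 The Dykstra-like algorithm

All our examples use $m=2$, $\omega_1=\omega_2=1/2$, and the reflection $\Theta\colon(x,u)\mapsto(x,-u)$ of $\mathcal H\oplus\mathcal G$.

**Lemma 2.2** *Let $X$ be a convergent sequence in $\mathcal H$, let $r\in\mathcal H$, and let $(u_n)$ be a dual orbit in $\mathcal G$. Suppose that $A_1$ is maximal monotone on $\mathcal H\oplus\mathcal G$ and that*

$$
(r-x_n,u_n)\in A_1(x_n,-v_n)\tag{13}
$$

*for every $n\ge1$. Set $A_2=\Theta A_1\Theta$. Then the trajectory of (1) at $(r,0)$ is $((x_n,0))_{n\ge1}$. If (13) also holds for $n=\infty$ and some $u_\infty\in\mathcal G$, then the range condition holds and $R\le\|u_\infty\|$.*

*Proof.* Suppose that $z_{1,n-1}=(r,u_{n-1})=\Theta z_{2,n-1}$, as is the case for $n=1$. By (13), $y_{1,n}=(x_n,-v_n)=\Theta y_{2,n}$. The average of $y_{1,n}$ and $y_{2,n}$ is $(x_n,0)$, and hence $z_{1,n}=(r,u_n)=\Theta z_{2,n}$. For the last assertion, averaging the inclusions at $n=\infty$ shows that $J_A(r,0)=(x_\infty,0)$, with multiplier $((0,u_\infty),(0,-u_\infty))$. □

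**Theorem 2.3** *The following hold.*

(i) *Under the range condition, the trajectory of (1) satisfies $M(X)\le R^2/2$.*

(ii) *Let $r\in\mathcal H$ and let $X$ be a convergent sequence in $\mathcal H$ with $M(X)<+\infty$. Then $((x_n,0))_{n\ge1}$ is the trajectory of (1) at $(r,0)$ for two maximal monotone operators on $\mathcal H\oplus\ell^2$ which satisfy the range condition with $R^2\le KM(X)$.*

*Proof.* (i): Equip $\mathcal H^m$ with the scalar product weighted by $(\omega_i)$, and set $u_n=(z_{i,n}-r)_i$. Then $v_n=(x_n-y_{i,n})_i$, and both $u_n$ and $v_n$ have weighted mean zero. Let $u_\infty$ be a multiplier. For every $n\in\overline{\mathbb N}$,

$$
r-x_n+u_{i,n}\in A_i(x_n-v_{i,n}).\tag{14}
$$

Averaging the monotonicity inequalities gives $\langle u_n-u_k\mid v_k-v_n\rangle\ge\|x_n-x_k\|^2$. The choice $k=n+1$, which does not use the range condition, yields

$$
\|v_n\|^2-\|v_{n+1}\|^2\ge2\Delta_n^2,\quad\text{hence}\quad\|v_n\|^2\ge2\sum_{l\ge n}\Delta_l^2.\tag{15}
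$$

The choice $k=\infty$ yields

$$
2\|x_n-x_\infty\|^2+\|v_n\|^2\le\|u_{n-1}-u_\infty\|^2-\|u_n-u_\infty\|^2.\tag{16}
$$

Summing (16) and using (15), we get $2M(X)\le\|u_\infty\|^2$.

(ii): Apply Proposition 2.1 with $W=X$ and $\kappa=0$. By (4), the pairs $((x_n,-v_n),(r-x_n,u_n))$, $n\in\overline{\mathbb N}$, form a monotone graph. Take a maximal monotone extension $A_1$ and apply Lemma 2.2. □

### 2.3 The Douglas-Rachford algorithm

**Theorem 2.4** *Let $\gamma>0$ and $\lambda\in\,]0,2[$. Then the following hold.*

(i) *Under the range condition, every trajectory of (2) satisfies $M(X)<+\infty$.*

(ii) *Let $r\in\mathcal H$ and let $X$ be a convergent sequence in $\mathcal H$ with $M(X)<+\infty$. Then $((x_n,0))_{n\ge1}$ is the trajectory of (2) at $(r,0)$, started at $z_{i,0}=(r,0)$, for two maximal monotone operators on $\mathcal H\oplus\ell^2$ which satisfy the range condition.*

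*Proof.* (i): We work in $\mathcal H^m$ and identify $\mathcal H$ with its diagonal. If $(a_i)$ is a multiplier, then $(x_\infty+\gamma a_i)_i$ is a fixed point of (2), at which every resolvent returns $x_\infty$.

Perform one step of (2) from two different states. Denote by $z,y,x,p$ the differences of the corresponding variables, and by $z^+$ the difference of the new states. Monotonicity gives $\langle z\mid y\rangle\ge(1+\gamma)\|y\|^2$. Since $\|2x-p-y\|^2=\|x-p\|^2+\|y\|^2-\|x\|^2$, it follows that

$$
\langle z\mid2x-p-y\rangle=2\langle p\mid x\rangle-\|p\|^2-\langle z\mid y\rangle\le-\|2x-p-y\|^2-\gamma\|x\|^2.
$$

Therefore

$$
\|z^+\|^2+(2/\lambda-1)\|z^+-z\|^2+2\lambda\gamma\|x\|^2\le\|z\|^2.
$$

Comparing the iterates with the fixed point shows that $\sum\|x_n-x_\infty\|^2$ and $\sum\|z_n-z_{n-1}\|^2$ are finite. Comparing consecutive iterates shows that $2\lambda\gamma\sum_{l\ge n}\Delta_l^2\le\|z_n-z_{n-1}\|^2$. Summing over $n$ proves (i).

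(ii): Set $p_1=r$ and $p_{n+1}=(1-\lambda)p_n+\lambda x_n$. Up to geometrically decaying terms, $(p_n-x_\infty)$ and $(p_{n+1}-p_n)$ are the convolutions of $(x_n-x_\infty)$ and $(x_{n+1}-x_n)$ with a geometric sequence of ratio $1-\lambda\in\,]-1,1[$. Young's inequality and the bound $n\le l(n-l+1)$, valid for $1\le l\le n$, show that $p_\infty=x_\infty$ and $M((p_n))<+\infty$.

Apply Proposition 2.1 with $w_n=\sqrt{\lambda(2+\gamma)}\,(x_n,p_n)$ and $\kappa=(1+\gamma)/\lambda$. For $n\in\overline{\mathbb N}$, set $\zeta_n=(p_n,u_n-v_n)$ and $y_n=(x_n,-v_n/\lambda)$. Then

$$
\begin{aligned}
\langle\zeta_n-\zeta_k\mid y_n-y_k\rangle&\ge\langle p_n-p_k\mid x_n-x_k\rangle+\frac{\|w_n-w_k\|^2+\kappa\|v_n-v_k\|^2}\lambda\\
&\ge(1+\gamma)\|y_n-y_k\|^2.
\end{aligned}
$$

Hence the pairs $\big(y_n,(r,0)+(\zeta_n-(1+\gamma)y_n)/\gamma\big)$ lie in the graph of a maximal monotone operator $A_1$. Set $A_2=\Theta A_1\Theta$. By induction, (2) produces $z_{1,n-1}=\zeta_n=\Theta z_{2,n-1}$ and $y_{1,n}=y_n=\Theta y_{2,n}$, so its trajectory is $((x_n,0))$. The index $\infty$ gives $(r-x_\infty,u_\infty/\gamma)\in A_1(x_\infty,0)$, and the range condition follows. □

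**Corollary 2.5** *Consider (1), or (2) with fixed $\gamma>0$ and $\lambda\in\,]0,2[$. Under the range condition, $\|x_n-J_Ar\|=o(n^{-1/4})$. For every positive sequence $\theta_n\to0$, there is a two-operator problem in $\ell^2$ satisfying the range condition for which $\|x_n-J_Ar\|\ge\theta_nn^{-1/4}$ infinitely often.*

*Proof.* The first claim follows from (3). For the second, note that $\sqrt M$ is a norm on the real null sequences for which it is finite. It is bounded on the sequences

$$\varphi_N\colon n\mapsto N^{-1/4}\max\{0,1-|n-N|/\sqrt N\},\qquad N\ge1.$$

Choose $N_1<N_2<\cdots$ with $\sum_j\theta_{N_j}<+\infty$, and realize $X=\sum_j\theta_{N_j}\varphi_{N_j}$ by Theorem 2.3(ii) or 2.4(ii). □

**Remark 2.6**

(i) The comparison of the speeds of (1) and (2) was deferred in [4, Remark 3.4]. Over all problems satisfying the range condition, the two methods have the same error sequences. They may of course behave differently on a given problem.

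(ii) For Douglas-Rachford splitting with a strongly convex function, Davis and Yin [7, Theorem 2.1 of the arXiv version] bound the distance to the solution by $o(n^{-1/4})$ for the last iterate and by $o(n^{-1/2})$ for the best one. Corollary 2.5 shows that this gap cannot be closed for monotone operators. It does not decide the question for their class of convex functions.

## 3 Trajectories for convex functions

In this section $A_i=\partial f_i$ and the algorithm is (1). Under the domain condition, the size of the problem is measured by

$$
E=\min\big(f+\tfrac12\|r-\cdot\|^2\big)-\sum_i\omega_i\min\big(f_i+\tfrac12\|r-\cdot\|^2\big)\in[0,+\infty[.
$$

Both directions of our results rest on the following inequality between $X$, a dual orbit, and real numbers $(c_n)_{n\in\overline{\mathbb N}}$:

$$
c_k-c_n+\langle u_n\mid v_k-v_n\rangle\ge\tfrac12\|x_k-x_n\|^2.\tag{17}
$$

### 3.1 Necessary conditions

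**Proposition 3.1** *Under the domain condition, $Q(X)\le5E$. Under the range condition, $S(X)\le R^2/2$ and, if $\mathcal H$ is finite dimensional, $F(X)<+\infty$.*

*Proof.* Keep the notation of the proof of Theorem 2.3(i), with $x_\infty=\operatorname{prox}_fr$, and set

$$c_n=\sum_i\omega_if_i(x_n-v_{i,n})+\tfrac12\|r-x_n\|^2\qquad(n\in\overline{\mathbb N}).$$

Averaging the subgradient inequalities furnished by (14) gives (17) for finite $n$ and all $k\in\overline{\mathbb N}$. Taking $k=\infty$ shows that $g_n=c_\infty-c_n-\langle u_n\mid v_n\rangle$ is nonnegative. For finite $n$ and $k$, (17) reads

$$
g_n-g_k\ge\langle u_k-u_n\mid v_k\rangle+\tfrac12\|x_k-x_n\|^2.\tag{18}
$$

In particular, $g_n-g_{n+1}\ge\|v_{n+1}\|^2$. Hence, by (15),

$$
g_n+\tfrac12\|v_n\|^2\ge\tfrac12\|v_n\|^2+\sum_{l>n}\|v_l\|^2\ge\sum_{l\ge n}\big(2(l-n)+1\big)\Delta_l^2.\tag{19}
$$

Since $y_{i,1}=\operatorname{prox}_{f_i}r$, we have $E=c_\infty-c_1-\|v_1\|^2/2=g_1+\|v_1\|^2/2$. Thus $\sum l\Delta_l^2\le E$. Next, $(\|v_n\|)$ is nonincreasing by (15), so (18) gives, for $n<k$,

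$$
\tfrac12\|x_k-x_n\|^2\le g_n-g_k+\sum_{l=n+1}^k\|v_l\|^2\le2(g_n-g_k).
$$

Therefore $V(X)\le4g_1\le4E$, and $Q(X)\le5E$.

Now assume the range condition. Then (17) also holds for $n=\infty$, with $u_\infty$ any multiplier. This gives $g_k\le\langle u_\infty-u_k\mid v_k\rangle$, that is,

$$
2g_k+\|v_k\|^2\le\|u_{k-1}-u_\infty\|^2-\|u_k-u_\infty\|^2.
$$

Summing and using (19), we obtain $2S(X)\le\|u_\infty\|^2$.

Finally, interchanging the indices in (18) gives $\langle u_k-u_n\mid v_n\rangle\ge g_n-g_k\ge0$ for $n\le k$. Hence the polygonal curve through $u_0,u_1,\dots$ is self-contracted: the distance to any one of its points is nonincreasing up to the time of that point. The curve is bounded by (16). In a Euclidean space, every bounded self-contracted curve has finite length [5]. Thus $\sum\|v_n\|<+\infty$ when $\dim\mathcal H<+\infty$, and (15) gives $F(X)<+\infty$. □

### 3.2 Interpolation lemmas

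**Lemma 3.2** *Let $r\in\mathcal H$, let $X$ be a convergent sequence in $\mathcal H$, and let $(u_n)$ be a dual orbit in $\mathcal G$. Suppose that (17) holds for finite $n$ and all $k\in\overline{\mathbb N}$. Then $((x_n,0))$ is the trajectory at $(r,0)$ for two functions in $\Gamma_0(\mathcal H\oplus\mathcal G)$ which satisfy the domain condition with $E\le c_\infty-c_1$. If (17) also holds for $n=\infty$ and some $u_\infty\in\mathcal G$, they can be chosen to satisfy the range condition with $R\le\|u_\infty\|$.*

*Proof.* Put $y_n=(x_n,-v_n)$ and $\phi_n=c_n-\|r-x_n\|^2/2$. Define

$$
f_1(y)=\sup_n\big(\phi_n+\langle(r-x_n,u_n)\mid y-y_n\rangle\big),\qquad f_2=f_1\circ\Theta,
$$

where $n$ ranges over the indices for which (17) is assumed. Then (17) says that $f_1(y_k)\le\phi_k$ for every $k\in\overline{\mathbb N}$. In particular, both functions are finite at $(x_\infty,0)$. For each index $n$ in the supremum, $f_1(y_n)=\phi_n$ and $(r-x_n,u_n)\in\partial f_1(y_n)$. Hence Lemma 2.2 applies. In the definition of $E$, the first minimum is at most $c_\infty$ and the other two equal $c_1+\|v_1\|^2/2$. □

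For $p\ge0$, let $I_p=\{2^p,\dots,2^{p+1}-1\}$. For integers $n,k\ge1$, let $J(n,k)$ be the set of integers $l$ with $\min\{n,k\}\le l<\max\{n,k\}$. Given nonnegative numbers $(\mu_l)_{l\ge1}$, set

$$
\nu_p=\sum_{l\in I_p}\mu_l,\qquad\Lambda_p(n,k)=|J|^2\min_{l\in J}\mu_l,\quad\text{where }J=I_p\cap J(n,k),
$$

with $\Lambda_p(n,k)=0$ if $J=\varnothing$. Note that $\Lambda_p(n,k)\le2^p\nu_p$.

**Lemma 3.3** *Let $(\beta_p)_{p\ge0}$ be nonnegative numbers such that $\|x_{2^p}-x_{2^q}\|^2\le\sum_{p\le j<q}\beta_j$ whenever $p<q$. Set $\alpha_p=\beta_p+2^p\sum_{l\in I_p}\Delta_l^2$. Then $(\mu_l)$ can be chosen so that, for all $p$, $n$, and $k$,*

$$
2^p\nu_p\le K\alpha_p\quad\text{and}\quad\|x_n-x_k\|^2\le\sum_j\Lambda_j(n,k).\tag{20}
$$

*Proof.* For $l\in I_p$, put $d_l=\sqrt3(\Delta_l+2^{-p}\sqrt{\beta_p})$, and let $\sqrt{\mu_l}$ be the largest average of $d$ over a subinterval of $I_p$ containing $l$. The discrete Hardy-Littlewood maximal operator is bounded on $\ell^2$. Hence $\nu_p\le K\sum_{l\in I_p}d_l^2\le6K2^{-p}\alpha_p$.

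Let $n<k$, with $n\in I_p$ and $k\in I_q$, and let $D_j$ be the sum of $d$ over $I_j\cap J(n,k)$. Then $D_j^2\le\Lambda_j(n,k)$. If $p=q$, we have $\|x_n-x_k\|\le D_p$. If $p<q$, inserting $x_{2^{p+1}}$ and $x_{2^q}$ gives

$$
\|x_n-x_k\|^2\le D_p^2+3\sum_{p<j<q}\beta_j+D_q^2\le\sum_jD_j^2.\qquad\square
$$

**Lemma 3.4** *Let $(s_n)$ be nonincreasing, let $\xi_l\le\bar\xi_l\le\xi_{l+1}$, and let $h_{l+1}-h_l=\bar\xi_l(s_l-s_{l+1})$ for every $l\ge1$. Then*

$$
h_k-h_n+\xi_n(s_k-s_n)=\sum_{l\in J(n,k)}(s_l-s_{l+1})\,|\bar\xi_l-\xi_n|.\tag{21}
$$

*Suppose in addition that $a,\eta>0$ and that, for every $l\in I_p$, we have $s_l-s_{l+1}\ge a\mu_l$ and $\xi_l+\eta\le\bar\xi_l\le\xi_{l+1}-\eta$. Then the terms with $l\in I_p$ contribute at least $a\eta\Lambda_p(n,k)$ to (21).*

*Proof.* The identity follows by telescoping. List the elements $l$ of $J=I_p\cap J(n,k)$ starting from the end nearest to $n$. The numbers $|\bar\xi_l-\xi_n|$ are then at least $\eta,3\eta,5\eta,\dots$, and these bounds sum to $\eta|J|^2$. □

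### 3.3 Realization of trajectories

**Theorem 3.5** *Let $r\in\mathcal H$ and let $X$ be a convergent sequence in $\mathcal H$. Then $Q(X)<+\infty$ if and only if $((x_n,0))_{n\ge1}$ is the trajectory of (1) at $(r,0)$ for two functions in $\Gamma_0(\mathcal H\oplus\mathbb R)$ satisfying the domain condition. The functions can then be chosen so that $Q(X)/5\le E\le KQ(X)$.*

*Proof.* Necessity and the lower bound on $E$ come from Proposition 3.1. Suppose that $Q(X)<+\infty$, and let $V_n$ be the quadratic variation of $(x_1,\dots,x_n)$. Since $V_n+\|x_n-x_k\|^2\le V_k$ for $n<k$, Lemma 3.3 applies with $\beta_p=V_{2^{p+1}}-V_{2^p}$. It provides $(\mu_l)$ satisfying (20) and

$$
\sum_p2^p\nu_p\le KQ(X).\tag{22}
$$

Define nonincreasing sequences $v^p$ by

$$
v_n^p=\begin{cases}\sqrt{\nu_p}+\dfrac1{\sqrt{\nu_p}}\displaystyle\sum_{l\in I_p,\ l\ge n}\mu_l,&\text{if }\nu_p>0\text{ and }n\le2^{p+1};\\0,&\text{otherwise.}\end{cases}\tag{23}
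$$

Since $0\le v_n^p\le2\sqrt{\nu_p}$, we have

$$\sum_nv_n^pv_n^q\le8\cdot2^{-|p-q|/2}\sqrt{2^p\nu_p}\sqrt{2^q\nu_q}.$$

By Young's inequality and (22), the sequence $v_n=\sum_pv_n^p$ satisfies $\sum v_n^2\le KQ(X)$. Let $(u_n)$ be the real dual orbit with these increments, and set

$$
c_1=0,\qquad c_{l+1}=c_l+\tfrac12(u_l+u_{l+1})(v_l-v_{l+1}).\tag{24}
$$

Apply Lemma 3.4 with $s=v$, $\xi=u$, $\bar\xi_l=(u_l+u_{l+1})/2$, and $h=c$. On each block with $\nu_p>0$, its additional hypotheses hold with $a=1/\sqrt{\nu_p}$ and $\eta=\sqrt{\nu_p}/2$. Therefore

$$
c_k-c_n+u_n(v_k-v_n)\ge\tfrac12\sum_p\Lambda_p(n,k)\ge\tfrac12\|x_k-x_n\|^2.
$$

Furthermore, $(c_n)$ increases to a limit

$$
c_\infty\le2\sum_lu_l(v_l-v_{l+1})=2\sum_lv_l^2\le KQ(X).\tag{25}
$$

Thus (17) extends to $k=\infty$, and Lemma 3.2 completes the proof. □

**Theorem 3.6** *Let $r\in\mathcal H$ and let $X$ be a convergent sequence in $\mathcal H$. Then the following hold.*

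(i) *$S(X)<+\infty$ if and only if $((x_n,0))_{n\ge1}$ is the trajectory of (1) at $(r,0)$ for two functions in $\Gamma_0(\mathcal H\oplus\ell^2)$ satisfying the range condition. They can then be chosen so that $2S(X)\le R^2\le KS(X)$.*

(ii) *Suppose that $\dim\mathcal H<+\infty$. Then $F(X)<+\infty$ if and only if $((x_n,0))_{n\ge1}$ is such a trajectory in $\mathcal H\oplus\mathcal G$ for some finite-dimensional $\mathcal G$. One can then take $\mathcal G=\mathbb R$.*

*Proof.* Necessity and the lower bound on $R$ come from Proposition 3.1. For the converses, put $\chi_p=2^p(\sum_{l\in I_p}\Delta_l^2)^{1/2}$. Then $\sum\chi_p^2\le S(X)$. Grouping the terms of $F(X)$ with $2^{p-1}<n\le2^p$ also gives $\sum\chi_p\le2F(X)$.

Apply Lemma 3.3 with $\beta_p=(\sum_{l\ge2^p}\Delta_l)^2$. Define $v^p$ by (23), and let $u^p$ be the corresponding real dual orbit. Since $\sum_{l\in I_j}\Delta_l\le2^{-j/2}\chi_j$, its limit satisfies

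$$
u_\infty^p\le2^{p+2}\sqrt{\nu_p}\le K\sqrt{2^p\alpha_p}\le2K\sum_{j\ge p}2^{(p-j)/2}\chi_j.
$$

Young's inequality gives

$$
\sum_p(u_\infty^p)^2\le KS(X)\quad\text{and}\quad\sum_pu_\infty^p\le KF(X).\tag{26}
$$

(i): Place the blocks in orthogonal directions by setting $u_n=(u_n^p)_{p\ge0}$. By (26), $u_n\to u_\infty=(u_\infty^p)_p$ strongly in $\ell^2$. Define $c^p$ from $u^p$ by (24), and put $c_n=\sum_pc_n^p$. As in (25), $c_n^p\le2\sum_l(v_l^p)^2\le2(u_\infty^p)^2$, so $(c_n)$ increases to a finite limit.

Applying Lemma 3.4 in each coordinate and summing gives (17) for finite indices. Passing to limits gives it on $\overline{\mathbb N}\times\overline{\mathbb N}$. We conclude by Lemma 3.2.

(ii): Set $u_n=\sum_pu_n^p$, which has a finite limit by (26). Its increments are summable, so the sequence $(c_n)$ of (24) is bounded. As in Theorem 3.5, (17) holds for finite indices, and hence on $\overline{\mathbb N}\times\overline{\mathbb N}$. Apply Lemma 3.2. □

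**Remark 3.7**

(i) The four classes are nested:

$$F(X)<+\infty\ \Rightarrow\ S(X)<+\infty\ \Rightarrow\ M(X)<+\infty\ \Rightarrow\ Q(X)<+\infty.$$

The sequences $n^{-1/2}/\log(n+1)$, $(-1)^nn^{-3/2}$, and $1/\log(n+1)$ show, in this order, that none of the implications can be reversed. In particular, the first is generated by convex functions satisfying the range condition in $\ell^2$, but by no such functions in a Euclidean space.

(ii) Set $x_{2^p}=(-1)^p/(\sqrt{p+1}\log(p+2))$ and interpolate linearly. Then $Q(X)<+\infty$. Theorem 3.5 thus gives two convex functions on $\mathbb R^2$, with intersecting domains, whose trajectory has infinite $s$-variation for every $s\in[1,2[$.

## 4 Trajectories for convex sets

For indicator functions, (1) is the parallel Dykstra projection method of [4, Corollary 4.3]. We can no longer choose the function values, which supplied the numbers $c_n$ in (17). Their role will be played by additional primal coordinates.

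**Lemma 4.1** *Let $(\mu_l)$ be nonnegative and let $p\ge0$. Then there exist a convergent real sequence $(t_n)$ and a dual orbit in $\mathbb R^2$ such that $v_n\to0$, $t_n^2+\|v_n\|^2\le K2^p\nu_p$, and*

$$
(\forall n,k\ge1)\quad\Pi(n,k):=t_n(t_k-t_n)+\langle u_n\mid v_k-v_n\rangle\ge\Lambda_p(n,k).
$$

*Proof.* The case $\nu_p=0$ is trivial. By homogeneity, we may assume that $\nu_p=1$ and prove the inequality up to a positive absolute factor. Set

$$
N=2^p,\quad L=\lceil N/2\rceil,\quad T=\sqrt{5N},\quad\varepsilon=1/40,\quad\eta=1/(32T).
$$

We construct sequences $s,h,t$, and write $U_n=s_1+\dots+s_n$ and $\xi_n=U_n/t_n$.

*Step 1: the indices $n\le2N$.* Put $s_n=1-\varepsilon\sum_{l\in I_p,\,l<n}\mu_l$. For $n\le L$, put $t_n=T/2$ and $h_n=T$. For $L\le n<2N$, put

$$
h_{n+1}=h_n+(\xi_n+\eta)(s_n-s_{n+1}),\qquad t_{n+1}=t_n+\frac{h_{n+1}-t_n}{L+1}.
$$

By induction, $h$ and $t$ are nondecreasing and $T/2\le t_n\le h_n$. Hence $\xi_n+\eta\le5N/T=T$, and so $T\le h_n\le(1+\varepsilon)T$. For $n\ge L$, let

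$$
\theta_n=\frac12\Big(\frac L{L+1}\Big)^{n-L},\qquad\psi_n=\theta_n\Big(1+\frac n{L+1}\Big).
$$

For $L\le n\le2N$, we have $t_n\ge T(1-\theta_n)$, with equality if $n\le N$. The sequence $\psi$ is decreasing and $\psi_L<1$. Moreover $\psi_N\le3/4$. Indeed, equality holds if $N=1$, and otherwise $N=2L$ and $\theta_N\le1/4$.

For $L\le n<2N$,

$$
t_nt_{n+1}(\xi_{n+1}-\xi_n)=s_{n+1}t_n-\frac{U_n(h_{n+1}-t_n)}{L+1}.
$$

If $n<N$, the right-hand side equals $T(1-\psi_n)>0$. If $n\in I_p$, then $n<4L$ and it is at least

$$
T\Big((1-\varepsilon)(1-\theta_n)-\frac{n(\varepsilon+\theta_n)}{L+1}\Big)\ge T(1-\psi_n-5\varepsilon)\ge\frac T8.
$$

Also $\xi_n=2n/T$ for $n\le L$. Thus $\xi$ is nondecreasing and, since $t_nt_{n+1}\le2T^2$,

$$
(\forall n\in I_p)\quad\xi_{n+1}-\xi_n\ge2\eta.\tag{27}
$$

*Step 2: the indices $n>2N$.* Write $\xi_*=\xi_{2N}$ and $t_\infty=h_{2N}+\xi_*s_{2N}\le3T$. For $n\ge2N$, put

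$$
t_{n+1}=t_n+\frac{t_\infty-t_n}{L+\xi_*^2+1},\qquad s_{n+1}=\xi_*(t_{n+1}-t_n),\qquad h_{n+1}=t_\infty-\xi_*s_{n+1}.
$$

Then $t_n\uparrow t_\infty$ and, for $n\ge2N$, we have $\xi_n=\xi_*$ and $h_{n+1}-h_n=\xi_*(s_n-s_{n+1})$. In both steps,

$$
(\forall n>L)\quad h_n=t_n+L(t_n-t_{n-1}).\tag{28}
$$

Since $\xi_{2N-1}\le\xi_*$, we have $s_{2N}\ge\xi_*(t_{2N}-t_{2N-1})$. By (28), it follows that $t_\infty-t_{2N}\le(L+\xi_*^2)s_{2N}/\xi_*$, whence $s_{2N+1}\le s_{2N}$. The whole sequence $s$ is therefore nonincreasing, and it tends to $0$.

*Step 3: the dual orbit.* Set $v_n=((h_n-t_n)/\sqrt L,\ s_n)$. Then $v_n\to0$ and $t_n^2+\|v_n\|^2\le KN$.

Let $n\ge L$. By (28) and the initial values, $u_n=(\sqrt L\,t_n,U_n)$. Hence

$$
\Pi(n,k)=t_n\big(h_k-h_n+\xi_n(s_k-s_n)\big).
$$

In view of (27), Lemma 3.4 applies with $a=\varepsilon$, with $\bar\xi_l=\xi_l+\eta$ on $I_p$, and with $\bar\xi_l=\xi_l$ elsewhere. It gives $\Pi(n,k)\ge\varepsilon\Lambda_p(n,k)/64$.

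Now let $n<L$, so that $N=2L$. Then $(t_n,v_n)=(t_L,v_L)$ and $u_n=(n/L)u_L$. Therefore

$$
\Pi(n,k)=\frac nL\,\Pi(L,k)+\Big(1-\frac nL\Big)\frac T2\Big(t_k-\frac T2\Big).
$$

Moreover $\Lambda_p(n,k)=\Lambda_p(L,k)$. If $k\le N$, this number is $0$ and both terms above are nonnegative. If $k>N$, then $t_k\ge t_N\ge3T/4$, so that $\frac T2(t_k-\frac T2)\ge5N/8\ge5\Lambda_p(n,k)/8$. In every case, $\Pi(n,k)\ge\varepsilon\Lambda_p(n,k)/64$. □

**Theorem 4.2** *Let $r\in\mathcal H$ and let $X$ be a convergent sequence in $\mathcal H$. Then the following are equivalent.*

(i) *$Q(X)<+\infty$.*

(ii) *For some Hilbert space $\mathcal G$, the sequence $X$ is the $\mathcal H$-component of the trajectory of (1) at $(r,0)$ for the indicator functions of finitely many closed convex subsets of $\mathcal H\oplus\mathcal G$ with a common point.*

(iii) *Statement (ii) holds with $\mathcal G=\ell^2$ and two compact convex sets.*

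*Proof.* (iii)⇒(ii): Clear.

(ii)⇒(i): Apply Proposition 3.1, noting that an orthogonal projection does not increase $Q$.

(i)⇒(iii): Choose $(\mu_l)$ satisfying (20) and (22). Apply Lemma 4.1 for every $p$, and collect the resulting coordinates into $t_n\in\ell^2$ and $u_n\in\ell^2(\mathbb R^2)$. By (22) and dominated convergence, $(t_n)$ converges strongly and $v_n\to0$. By (20),

$$
\langle t_n\mid t_k-t_n\rangle+\langle u_n\mid v_k-v_n\rangle\ge\|x_k-x_n\|^2.\tag{29}
$$

Let $\varrho=\sup_n\|x_n-r\|$ and $a_n=(2\varrho^2-\|x_n-r\|^2)^{1/2}$. The points $(x_n,a_n)$ lie on a sphere centered at $(r,0)$, and $|a_n-a_k|\le\|x_n-x_k\|$. Hence

$$
\langle r-x_n\mid x_k-x_n\rangle-a_n(a_k-a_n)=\frac{\|x_k-x_n\|^2+|a_k-a_n|^2}2\le\|x_k-x_n\|^2.\tag{30}
$$

In $\mathcal H\oplus\mathbb R\oplus\ell^2$, set $\tilde x_n=(x_n,a_n,t_n)$ and $\tilde r=(r,0,0)$. The points $y_n=(\tilde x_n,-v_n)$ converge to $(\tilde x_\infty,0)$. Their closed convex hull $C_1$ is therefore compact, and it meets $C_2=\Theta C_1$, where $\Theta$ changes the sign of the $\ell^2(\mathbb R^2)$ component.

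By (29) and (30), $\langle(\tilde r-\tilde x_n,u_n)\mid y_k-y_n\rangle\le0$ for every $k$. Thus $(\tilde r-\tilde x_n,u_n)$ is normal to $C_1$ at $y_n$. By Lemma 2.2, the trajectory is $((\tilde x_n,0))$, whose $\mathcal H$-component is $X$. □

**Remark 4.3**

(i) In Theorem 4.2 one cannot require the additional components to vanish. For indicator functions, $E\le\|r-x_\infty\|^2/2$. By Proposition 3.1, a full trajectory therefore obeys the further constraint $Q(X)\le\frac52\|r-x_\infty\|^2$.

(ii) Theorems 2.3, 2.4, and 4.2 use an infinite-dimensional auxiliary space. We have not determined the corresponding classes in finite dimension, nor the trajectories of (2) with variable relaxations or with $\lambda=2$.

## References

[1] H. H. Bauschke, P. L. Combettes: A Dykstra-like algorithm for two monotone operators, Pacific J. Optim. 4 (2008) 383–391.

[2] H. H. Bauschke, F. Deutsch, H. Hundal: Characterizing arbitrarily slow convergence in the method of alternating projections, Int. Trans. Oper. Res. 16 (2009) 413–425.

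[3] A. Chambolle, T. Pock: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions, SMAI J. Comput. Math. 1 (2015) 29–54.

[4] P. L. Combettes: Iterative construction of the resolvent of a sum of maximal monotone operators, J. Convex Anal. 16 (2009) 727–748.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant: Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015) 1211–1239.

[6] D. Davis, W. Yin: Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer (2016) 115–163; arXiv:1406.4834.

[7] D. Davis, W. Yin: Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions, Math. Oper. Res. 42 (2017) 783–805; arXiv:1407.5210.

[8] E. Durand-Cartagena, A. Lemenant: Self-contracted curves are gradient flows of convex functions, Proc. Amer. Math. Soc. 147 (2019) 2517–2531.

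[9] A. Greenbaum, V. Pták, Z. Strakoš: Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465–469.

[10] G. Gu, J. Yang: Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495.

[11] J. von Neumann, I. J. Schoenberg: Fourier integrals and metric geometry, Trans. Amer. Math. Soc. 50 (1941) 226–251.

[12] P. Pinto: On the finitary content of Dykstra's cyclic projections algorithm, arXiv:2306.09791.

[13] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson: Operator splitting performance estimation: Tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020) 2251–2271.

[14] A. B. Taylor, J. M. Hendrickx, F. Glineur: Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017) 1283–1313.
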